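# Pull-Based Age of Incorrect Information over Long Horizons: Polylogarithmic Finite Models When the Estimator Has Few Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monitor that pulls updates from an $N$-state Markov source over an unreliable link and minimizes the discounted age of incorrect information (AoII) plus a request cost. Zanni, Assaad, and Soleymani reduced this problem to a countable Markov decision process and truncated it. For accuracy $\varepsilon$ and effective horizon $T=1/(1-\gamma)$, their model needs of order $T\log(T/\varepsilon)$ states per observed source state. We replace it by a piecewise-polynomial model of size $O_N(\kappa\log^2(NT/\varepsilon))$, where $\kappa$ is the number of periodic pieces of the estimator. The bound holds for every transition matrix and involves no mixing time. Given the estimator, an $\varepsilon$-optimal policy is computed in time polynomial in $\kappa$ and the input length, provided that $N$ is fixed, the source is reversible, or its self-transition probabilities are at least inverse polynomial. For these sources we also compute a short table for an estimator within any tolerance of the maximum a posteriori (MAP) rule. The exact MAP rule is covered when its decision margin is positive, with polylogarithmic dependence on that margin. Under exact MAP estimation, approximating the value is NP-hard if one assumes only a large margin, or only large self-transition probabilities. Finally, for reversible sources under MAP estimation, an exactly optimal policy is described by at most $8N^4$ switching ages per observed state.

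**Index Terms.** Age of incorrect information, finite approximation, Markov decision processes, remote estimation, computational complexity.

## I. Introduction

A monitor that follows a random process through costly updates must decide how long its estimate can be trusted. The age of information measures the time since the last delivered sample [1], whether or not the estimate is still right. The age of incorrect information (AoII) [2] measures the duration of the current error. For a source $X_t$ and an estimate $\hat X_t$, it is

$$
\Delta_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.
$$

In a pull-based system, the monitor requests updates without seeing $X_t$ or $\Delta_t$.

Zanni, Assaad, and Soleymani [3] proved that the last observed state $i$ and its age $n$ form a sufficient state for this problem. They obtained a finite model by discarding all ages above $H$, with error at most $\gamma^{H+1}\overline M_H$ for an explicit factor $\overline M_H$ [3, Theorems 1 and 2]. Here $\gamma$ is the discount factor. The required $H$ grows faster than $T=1/(1-\gamma)$, so it is exponential in the number of digits of $\gamma$. This matters when slots are short compared with the time scales of the source and the application. We show when the dependence on $T$ can be made polylogarithmic.

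### A. Finite Approximations and Related Work

The joint source–AoII belief was introduced in [4]. The subsequent work [5] solves an average-cost version for an error-free, zero-delay link, with one action for each waiting time up to a prescribed maximum. Waiting-time policies for reliable queries also appear in [6] and [3, Theorem 3]. For unreliable links, [3] proposes a persistent policy and bounds its loss, without claiming optimality.

Truncation is also the usual treatment of decision processes with costly or intermittent observations [7]–[9]. For example, the a priori error bound in [9] is proportional to $\gamma^H/(1-\gamma)$. Another approach replaces the distribution by its limit after the chain has mixed, as in [10]. Its cost depends on the mixing time, which can also be exponential in the input length.

On the estimation side, [3] shows that the maximum a posteriori (MAP) estimate stabilizes for ergodic sources with a unique stationary mode. Liyanaarachchi, Ulukus, and Akar [11] show that it has finitely many stages for reversible continuous-time sources. The estimator count in our Theorem 3 is a quantitative discrete-time version of their observation. The new part of that theorem is the bound on the optimal pull policy.

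Several of our tools are classical:

- The eigenvalue inequality is due to Dmitriev and Dynkin [12], [13].
- Stolz regions are standard in the theory of powers of operators [14], and geometric meshes with high-degree polynomials are standard in time discretization [15].
- Our switching lemma combines the look-ahead argument of optimal stopping [16] with sign counting [17].
- The hardness proof uses the prime-cycle encoding of Stockmeyer and Meyer [18]. Its second half doubles the states to represent signs, in the spirit of [19].

### B. Main Contributions and Organization

Let $\Lambda=\lceil\log_2(2NT/\varepsilon)\rceil$, let $\theta$ be the smallest self-transition probability, and let $\kappa$ be the number of pieces of the estimator, defined in Section II. Our results are the following.

- We construct, for every source, a finite model with error at most $\varepsilon$ and size $O_N(\kappa\Lambda^2)$ (Theorem 1). The bound does not depend on the mixing time, the link reliability, or the request cost.
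- We solve this model without enumerating the ages (Theorem 2). The running time is polynomial in the input length, $\kappa$, and $1/\theta$. The dependence on $\theta$ disappears for reversible sources and for fixed $N$.
- We prove that, for a reversible source under MAP estimation, an exactly optimal policy has at most $8N^4$ switches per observed state, comparing ages of equal parity (Theorem 3).
- We construct, for every source, an approximate MAP estimator whose number of pieces is polylogarithmic in $T$. It equals the MAP estimator when the tolerance is below the decision margin (Theorem 4).
- We show that, unless $\mathrm P=\mathrm{NP}$, neither a large margin alone nor a large $\theta$ alone permits a polynomial-time algorithm under exact MAP estimation (Theorem 5).

Sections II and III set up the model and the problem. Section IV builds the finite model, and Section V solves it. Section VI treats the estimator, Section VII proves hardness, and Section VIII concludes.

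## II. Networked System Model

This section recalls the model of [3] and specifies how estimators are stored.

### A. Source and Channel Models

The source is a Markov chain on $\mathcal X=\{1,\dots,N\}$, $N\ge2$, with transition matrix $P$. We do not assume irreducibility or aperiodicity. Put $\theta=\min_xP_{xx}$.

In each slot the monitor idles ($a=0$) or sends a request ($a=1$) at cost $\lambda\ge0$. A request succeeds with probability $s\in(0,1]$, independently of everything else. We write $\eta=1-s$. A success reveals the current state and makes the AoII of that slot zero. The system starts from the belief $b_0$ in which $X_0=i_0$ is known.

### B. Estimators and Expected AoII

If the last success revealed $i$ and occurred $n$ slots ago, the source has distribution $p_i(n)=e_iP^n$, where $e_i$ is a unit row vector. An *estimator* assigns a state $\hat x_i(n)$ to each pair $(i,n)$. The MAP estimator selects a largest entry of $p_i(n)$, with ties resolved toward the smallest index.

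A *mismatch matrix* is the identity with one diagonal entry set to zero. Let $D_i(n)$ be the one whose zero is at $\hat x_i(n)$. Without a new success, the expected AoII at age $n$ is $g_i(n)=h_i(n)\mathbf 1$, where

$$
h_i(0)=0,\qquad h_i(n)=\bigl(h_i(n-1)+p_i(n-1)\bigr)PD_i(n). \tag{1}
$$

This is the recursive form of the expression in [3]. The entry $x$ of $h_i(n)$ is the expected AoII restricted to the event that the source is in $x$. In particular, $0\le g_i(n)\le n$.

An estimator has an *$\ell$-table with $\kappa$ pieces* on a range of ages if, for each $i$, the range splits into at most $\kappa$ intervals on which $\hat x_i(n)$ depends only on $n\bmod\ell$. For $\ell=1$, this means that the estimate changes fewer than $\kappa$ times.

## III. Remote State Estimation Problem

We now state the problem and rewrite it over the cycles between successful requests.

### A. Main Optimization Problem

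For a fixed estimator and $\gamma\in(0,1)$, the optimal value is

$$
V^*(b_0)=\inf\ \mathbb E\Big[\sum_{t\ge0}\gamma^t(\Delta_t+\lambda a_t)\Big],
$$

where the infimum is over causal request policies. By [3, Theorem 1], this is a Markov decision process with states $(i,n)$ and stage cost $(1-sa)g_i(n)+\lambda a$. It moves to $(x,1)$ with probability $sa(P^n)_{ix}$, and otherwise to $(i,n+1)$. The reduction applies to every estimator of Section II, since idle slots and failures carry no information about the source.

Costs are nonnegative and there are two actions, so a deterministic stationary optimal policy exists [20]. We therefore identify a policy with $N$ binary sequences $a_i=(a_i(n))_{n\ge1}$.

Let $W_i^*$ be the optimal value at $(i,1)$, so that $V^*(b_0)=\gamma W^*_{i_0}$. Idling forever shows that $0\le W_i^*\le T^2$. A policy is *$\varepsilon$-optimal* if its cost is at most $V^*(b_0)+\varepsilon$ for every $i_0$.

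In statements about running time, $P,\gamma,s,\lambda,\varepsilon$ are rational, $L$ is their total binary length, and time is counted in bit operations. Note that $N$ and $\Lambda$ are $O(L)$.

### B. Equivalent Cycle Problem

For a binary sequence $a$, put $Q_n=\prod_{r\le n}(1-sa(r))$. Give the next cycle the value $W_x$ if it starts from the observation $x$. The resulting cost from $(i,1)$ is

$$
F_i(a,W)=\sum_{n\ge1}\gamma^{n-1}\Big[Q_ng_i(n)+(Q_{n-1}-Q_n)\Big(\frac\lambda s+\gamma p_i(n)W\Big)\Big].
$$

This is affine in $W$, with nonnegative coefficients whose sum is at most $\gamma$. Hence

$$
(\mathcal TW)_i=\min_aF_i(a,W)
$$

defines a monotone $\gamma$-contraction in the maximum norm. The minimum exists by compactness. The value vector of a policy is the fixed point of $W\mapsto(F_i(a_i,W))_i$. It follows that $W^*=\mathcal TW^*$, and that any minimizers at $W^*$ form an optimal policy.

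Summation by parts gives

$$
F_i(a,W)=\frac\lambda s+\gamma e_iPW+\sum_{n\ge1}\gamma^{n-1}Q_nf_i(n), \tag{2}
$$

where

$$
f_i(n)=g_i(n)-\gamma p_i(n)(I-\gamma P)W-\frac{\lambda}{sT}. \tag{3}
$$

For a given $W$, each cycle is thus governed by one scalar sequence.

## IV. Model Compression Analysis

In this section we show that $p_i$ and $g_i$ are close to polynomials on intervals of geometrically growing length. The reason is that a mode of a finite Markov chain cannot rotate for long without decaying, once periodic behavior is separated out.

### A. Damping of the Source

For $C\ge1$, define the Stolz region

$$
\mathcal S_C=\{z\in\mathbb C:|1-z|\le C(1-|z|)\}.
$$

Let $\ell,d,C$ be positive integers with $\ell\mid d$. We call $P$ *$(\ell,d,C)$-damped* if $\mathcal S_C$ contains the eigenvalues of

- the matrix $P^\ell$, and
- every product $PD_1PD_2\cdots PD_d$ in which $D_1,\dots,D_d$ is an $\ell$-periodic sequence of mismatch matrices.

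**Lemma 1.** Let $\ell_N=\operatorname{lcm}(1,\dots,N)$.

(a) If $\theta>0$, then $P$ is $(1,1,\lceil N/\theta\rceil)$-damped.

(b) If $P$ is reversible, meaning that $\omega_xP_{xy}=\omega_yP_{yx}$ for a positive vector $\omega$, then $P$ is $(2,2,1)$-damped.

(c) Every $P$ is $(\ell_N,\ell_N^2,N^2)$-damped.

*Proof.* See Appendix A. ∎

Damping is not a spectral gap condition. It allows eigenvalues arbitrarily close to $1$.

### B. Compressed Model

Fix $\varepsilon\in(0,1)$ and set

$$
\Lambda=\Big\lceil\log_2\frac{2NT}{\varepsilon}\Big\rceil,\qquad H=\lceil5T\Lambda\rceil,\qquad\delta=2^{-5\Lambda}. \tag{4}
$$

A *compressed model* gives, for each $i$, a partition of $\{1,\dots,H\}$ into intervals called *blocks*, together with functions $\tilde g_i$ and $\tilde p_i$. On each residue class modulo $d$ of each block, their coordinates are polynomials in $n$. They must satisfy

$$
|\tilde g_i(n)-g_i(n)|\le\delta,\qquad\|\tilde p_i(n)-p_i(n)\|_1\le\delta\qquad(n\le H). \tag{5}
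$$

Both functions are zero for $n>H$. Substituting them in (3) defines $\tilde f_i$. Using $\tilde f_i$ in (2) defines $\tilde F_i$ and $(\tilde{\mathcal T}W)_i=\min_a\tilde F_i(a,W)$.

The vectors $\tilde p_i(n)$ need not be probability vectors, so we define the value of the model by a convex program. Let $\tilde W$ minimize

$$
\tilde\Phi(W)=-\sum_iW_i+2NT\max_i\bigl(W_i-(\tilde{\mathcal T}W)_i\bigr)^+ \tag{6}
$$

over $[-2T^2,2T^2]^N$, and put $\tilde V(b_0)=\gamma\tilde W_{i_0}$. The function $\tilde\Phi$ is convex because each coordinate of $\tilde{\mathcal T}$ is a minimum of affine functions.

**Theorem 1.** Let $P$ be $(\ell,d,C)$-damped, and let the estimator have an $\ell$-table with $\kappa$ pieces on $\{1,\dots,H\}$. There is a compressed model with $O(\kappa C\Lambda)$ blocks per observed state and polynomials of degree $O(N\Lambda)$ such that, for all $s\in(0,1]$ and $\lambda\ge0$,

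$$
|V^*(b_0)-\tilde V(b_0)|\le\varepsilon .
$$

The implied constants are absolute. Given $(\ell,d,C)$ and the table, the model can be constructed in time polynomial in $L,\kappa,C,d$.

*Proof.* See Appendix B. ∎

The model stores $O(d\kappa CN^3\Lambda^2)$ coefficients. By Lemma 1, this is $O(\kappa N^4\Lambda^2/\theta)$ when $\theta>0$, $O(\kappa N^3\Lambda^2)$ for reversible sources, and $O_N(\kappa\Lambda^2)$ for every source.

*Remark 1.* A sharper analysis of the truncated model of [3] cannot give such a bound. Take an i.i.d. uniform binary source and $\lambda\ge T$. Then $\kappa=1$ and $g_i(n)=1-2^{-n}$, and idling forever is optimal. Truncation at depth $H'$ loses at least $\gamma^{H'+1}T/2$. Accuracy $\varepsilon$ therefore requires $H'+1\ge(T-1)\ln(T/(2\varepsilon))$.

## V. Switching-Table Policy for Unreliable Links

A small model does not by itself give a fast algorithm. After a failed request the monitor may return to idling, so a cycle still has $2^H$ possible action sequences. We show that an optimal one changes its pattern rarely.

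Call $n$ a *$d$-switch* of $a$ if $a(n)\ne a(n+d)$. A sequence is determined by its first $d$ entries and its $d$-switches. The persistent policy of [3] has at most one $1$-switch per observed state.

For a real sequence $f$ of at most linear growth, define

$$
\Psi^a(n)=\sum_{r\ge0}\gamma^rf(n+r)\prod_{j=1}^r\bigl(1-sa(n+j)\bigr),\qquad\Psi(n)=\min_a\Psi^a(n).
$$

For $u\in\{0,1\}^{d-1}$, define

$$
f_u(n)=\sum_{r=0}^{d-1}\gamma^r\eta^{u_1+\dots+u_r}f(n+r),
$$

with $0^0=1$. When $d=1$, the only such sequence is $f$ itself.

**Lemma 2.** The sequence $a^*(n)=\mathbb 1\{\Psi(n)>0\}$ satisfies $\Psi^{a^*}=\Psi$ and minimizes $\sum_n\gamma^{n-1}Q_nf(n)$. At every $d$-switch $n$ of $a^*$,

$$
a^*(n)=\mathbb 1\{\min_uf_u(n)>0\}. \tag{7}
$$

Consequently, if the right side of (7) changes $c$ times along consecutive members of a residue class modulo $d$, those members include at most $c+1$ switches.

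*Proof.* See Appendix C. ∎

In the compressed model the sequences $f_u$ are piecewise polynomial, so they have few sign changes. This leads to the following procedure.

**Algorithm 1: Switching-Table Policy**

1. Build the compressed model.
2. To evaluate $\tilde{\mathcal T}W$, split each block at the sign changes of the sequences $f_u$. Then locate the switches by bisection, starting from the largest age.
3. Minimize (6) by the ellipsoid method, using Step 2 for function values.
4. Return the sequences found by Step 2 at the resulting $W$.

**Theorem 2.** Under the assumptions of Theorem 1, with $(\ell,d,C)$ and the table given, a deterministic algorithm computes $V^*(b_0)$ within $\varepsilon$ and an $\varepsilon$-optimal policy in time polynomial in $L,\kappa,C,2^d$. The number of $d$-switches of this policy is $O(d^22^d\kappa CN\Lambda^2)$ per observed state.

*Proof.* See Appendix D. ∎

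For reversible sources, Lemma 2 can be applied to the original model with no approximation.

**Theorem 3.** Let $P$ be reversible. The MAP estimator has a $2$-table with at most $N^3$ pieces over all ages. Under this estimator, for every $\gamma\in(0,1)$, $s\in(0,1]$, and $\lambda\ge0$, some optimal policy has at most $8N^4$ $2$-switches per observed state.

*Proof.* See Appendix E. ∎

An exact finite table is obtained in [3] only for $s=1$. For reversible sources, Theorem 3 gives one for every link, with a number of entries bounded in terms of $N$ alone.

## VI. Estimator with a Short Table

Theorems 1 and 2 take the estimator table as input. We now construct it.

Call an estimator *$\tau$-MAP* if, for all $i$ and $n\le H$, the selected entry of $p_i(n)$ is within $\tau$ of the largest entry. Its values after $H$ are arbitrary. Define the *margin* $\mu$ as the smallest difference between the two largest entries of $p_i(n)$, over all $i$ and $1\le n\le H$.

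**Theorem 4.** Let $P$ be $(\ell,d,C)$-damped, with these parameters given.

(a) For every $\tau\in\{1/2,1/4,1/8,\dots\}$, a $\tau$-MAP estimator has an $\ell$-table with

$$
\kappa=O\bigl(\ell CN^2\Lambda\,(N\Lambda+\log(1/\tau))\bigr)
$$

pieces on $\{1,\dots,H\}$. The table is computable in time polynomial in $L,\ell,C,\log(1/\tau)$.

(b) If $\mu>0$, the same holds for the exact MAP estimator, with $\log(2/\mu)$ in place of $\log(1/\tau)$. The algorithm need not know $\mu$.

*Proof.* See Appendix F. ∎

Combining Lemma 1 with Theorems 2 and 4 gives a result that needs no table as input.

**Corollary 1.** Let $K=1/\theta$ if $\theta>0$, or $K=1$ if $P$ is reversible, or $K=2^{\ell_N^2}$ for arbitrary $P$.

(a) For $\tau$ as above, one can compute a $\tau$-MAP estimator, its optimal value within $\varepsilon$, and an $\varepsilon$-optimal policy for it, in time polynomial in $L,K,\log(1/\tau)$.

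(b) If $\mu>0$, the same can be done for the exact MAP estimator in time polynomial in $L,K,\log(2/\mu)$.

Part (a) concerns the estimator that is returned. Its AoII can differ from that of the exact MAP rule when there are near ties. The next lemma, a smoothed bound in the sense of [21], shows that very small margins are unlikely after a random perturbation.

**Lemma 3.** Let $P$ be arbitrary, let $\sigma\in(0,1)$, and let $\rho$ be a uniformly random probability row vector. For every $t>0$, the margin of the source $(1-\sigma)P+\sigma\mathbf 1\rho$ satisfies

$$
\mathbb P(\mu\le t)\le N^4Ht/\sigma^2 .
$$

*Proof.* See Appendix G. ∎

Thus the perturbed source has $\log(2/\mu)=O(\Lambda+\log(1/\sigma))$ with probability at least $1-\varepsilon$. This bound remains useful when $\sigma$ is far smaller than $1/T$, so that the perturbation causes no appreciable mixing within the horizon.

## VII. Limits of Efficient Approximation

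For general sources, Corollary 1(b) gives a running time polynomial in $L$, $1/\theta$, and $\log(2/\mu)$. We show that neither of the last two parameters can be omitted unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** Fix a rational $s\in(0,1]$. Under exact MAP estimation, it is NP-hard to approximate $V^*(b_0)$ within a factor $2^N$, or within additive error $1$, on each of the following classes:

(a) sources whose margin is at least $1/(4N)$ at all ages;

(b) sources with $\theta\ge1/N$.

*Proof.* See Appendix H. ∎

Part (a) also shows that, unless $\mathrm P=\mathrm{NP}$, the factor $K=2^{\ell_N^2}$ cannot be replaced by a polynomial in $N$.

## VIII. Conclusions

We replaced the truncated model of [3] by one whose size is linear in the number of estimator pieces and quadratic in the logarithm of the horizon. We solved it through a bound on the switches of the optimal policy, which also gives an exact finite table for reversible sources. For exact MAP estimation, we gave conditions for polynomial running time and proved hardness when only one of them is kept.

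The improvement is in the dependence on the horizon. Our bounds have higher powers of $N$ and $\log(1/\varepsilon)$ than truncation, which may remain preferable for moderate $T$. For arbitrary sources our running time is doubly exponential in $N$, and we do not know whether a singly exponential factor suffices.

## Appendix A: Proof of Lemma 1

The region $\mathcal S_C$ is a convex subset of the closed unit disk and contains $0$. Moreover, $\mathcal S_1=[0,1]$. Each region is closed under powers, since

$$
|1-z^j|\le|1-z|\sum_{r<j}|z|^r\le C(1-|z|^j).
$$

We use the Dmitriev–Dynkin inequality [12], [13]. For $N\ge2$, every eigenvalue $z$ of a nonnegative matrix of order at most $N$ and spectral radius at most $1$ satisfies

$$
\operatorname{Re}z\,\cos(\pi/N)+|\operatorname{Im}z|\sin(\pi/N)\le\cos(\pi/N). \tag{8}
$$

**(a)** The nonzero eigenvalues of $PD$ are eigenvalues of a principal submatrix of $P$. It therefore suffices to consider an eigenvalue $z$ of a substochastic matrix $A$ whose diagonal entries are at least $\theta$. By (8),

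$$
|1-z|\le\frac{1-\operatorname{Re}z}{\sin(\pi/N)}\le\frac N2(1-\operatorname{Re}z).
$$

The matrix $A-\theta I$ is nonnegative with row sums at most $1-\theta$, so $|z-\theta|\le1-\theta$. Squaring gives $1-|z|^2\ge2\theta(1-\operatorname{Re}z)$. Hence $1-|z|\ge\theta(1-\operatorname{Re}z)$, which proves (a).

**(b)** A diagonal similarity turns $P$ into a symmetric matrix $S$ and fixes all mismatch matrices. The matrix $S^2$ is positive semidefinite. The product $SD_1SD_2$ has the same eigenvalues as

$$
D_2SD_1SD_2=(D_1SD_2)^\top(D_1SD_2).
$$

Thus the substochastic matrices $P^2$ and $PD_1PD_2$ have their eigenvalues in $[0,1]$.

**(c)** Let $z$ be an eigenvalue of a substochastic matrix $A$ of order $N$. By Dirichlet's approximation theorem, there is $1\le q\le N$ such that $z^q=re^{\mathrm i\phi}$ with $|\phi|\le2\pi/(N+1)$. By conjugation we may take $\phi\ge0$.

Put $\alpha=\pi/N$. Applied to $A^q$, inequality (8) reads $r\cos(\phi-\alpha)\le\cos\alpha$. Therefore

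$$
2r\sin(\phi/2)\sin(\alpha-\phi/2)=r\bigl(\cos(\phi-\alpha)-\cos\alpha\bigr)\le1-r .
$$

Since $\pi/(N(N+1))\le\alpha-\phi/2\le\pi/2$, the second sine is at least $2/(N(N+1))$. It follows that

$$
|1-z^q|\le1-r+2r\sin(\phi/2)\le\Big(1+\frac{N(N+1)}2\Big)(1-r)\le N^2(1-r).
$$

As $q\mid\ell_N$, closure under powers gives $z^{\ell_N}\in\mathcal S_{N^2}$. Apply this with $A=P$ and with $A=PD_1\cdots PD_{\ell_N}$. ∎

## Appendix B: Proof of Theorem 1

### A. Polynomial Approximation of a Damped Recurrence

Let $E$ be the shift operator, $(Ey)(m)=y(m+1)$. Given an integer $M\ge1$, define

$$
m_0=0,\qquad m_1=M+1,\qquad m_{j+1}=m_j+1+\Big\lfloor\frac{m_j-M}{2C}\Big\rfloor\quad(j\ge1).
$$

For $j\ge1$ we have $m_{j+1}-M\ge(1+1/(2C))(m_j-M)$. Hence $O(C\log H)$ windows $[m_j,m_{j+1})$ cover $[0,H]$.

**Lemma 4.** Let $\chi(E)y=0$, where $\chi$ is monic of degree $M$ with all roots in $\mathcal S_C$. Suppose that $|y(m)|\le H$ for $0\le m\le\bar m$, where $\bar m\le H$. For $\delta'\in(0,1)$, put

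$$
k=M+\lceil2M\log_2(2H)+\log_2(1/\delta')\rceil .
$$

Whenever $m_j+t$ lies in the $j$th window and is at most $\bar m$,

$$
\Big|y(m_j+t)-\sum_{r<k}\binom tr\bigl((E-1)^ry\bigr)(m_j)\Big|\le\delta'. \tag{9}
$$

*Proof.* Newton's forward formula is exact for $t<k$, which covers $j=0$. Suppose that $t\ge k$. The remainder is

$$
\sum_{r=0}^{t-k}\binom{t-1-r}{k-1}\bigl((E-1)^ky\bigr)(m_j+r),
$$

and its coefficients sum to $\binom tk$. Fix an index $m=m_j+r$ in this sum, so that $m+k\le H$. The corresponding difference is $(q(E)y)(0)$, where $q(z)=z^m(z-1)^k$.

Let $z_1,\dots,z_M$ be the roots of $\chi$, with multiplicity. Newton interpolation gives

$$
q(z)\equiv\sum_{b=0}^{M-1}q[z_1,\dots,z_{b+1}]\prod_{c=1}^b(z-z_c)\pmod\chi .
$$

Applying $\prod_{c\le b}(E-z_c)$ to $y$ at $0$ gives a number of modulus at most $2^bH$. Since $\mathcal S_C$ is convex, the Hermite–Genocchi formula bounds the divided difference by $\max_{\mathcal S_C}|q^{(b)}|/b!$.

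Put $k'=k-M$ and $m'=m_j-M$. For $z\in\mathcal S_C$ and $x=1-|z|$, Leibniz's rule yields

$$
\begin{aligned}
\frac{|q^{(b)}(z)|}{b!}
&\le\binom{m+k}b2^M|z|^{m'}|1-z|^{k'}\\
&\le H^b2^Me^{-m'x}(Cx)^{k'}\\
&\le H^b2^Mk'!\,(C/m')^{k'} .
\end{aligned}
$$

The last step uses $e^w\ge w^{k'}/k'!$ for $w\ge0$.

Finally, $\sum_{b<M}2^bH^{b+1}\le(2H)^M$ and $\binom tk\le H^Mt^{k'}/k'!$. Since $t\le m'/(2C)$, the remainder is at most

$$
(2H)^{2M}(Ct/m')^{k'}\le(2H)^{2M}2^{-k'}\le\delta'. \qquad∎
$$

### B. Construction of the Model

Fix $i$ and put $v(n)=(p_i(n),h_i(n))$. By (1),

$$
v(n+1)=v(n)\begin{pmatrix}P&PD_i(n+1)\\0&PD_i(n+1)\end{pmatrix}. \tag{10}
$$

Consider a piece of the estimator that starts at $n_0$, and continue its periodic pattern beyond its right end. Write $n=n_0+dm+r$ with $0\le r<d$. Then

$$
v(n+d)=v(n)G_r, \tag{11}
$$

where $G_r$ is block triangular and does not depend on $m$. Its diagonal blocks are $P^d$ and $PD_i(n+1)\cdots PD_i(n+d)$. By damping and closure under powers, its eigenvalues lie in $\mathcal S_C$.

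By the Cayley–Hamilton theorem, Lemma 4 applies with $M=2N$ to $g_i$ and to each coordinate of $p_i$, as sequences in $m$. Within the piece they are bounded by $H$. Take $\delta'=\delta/(2N)$, so that $k=O(N\Lambda)$. Each window for $m$ defines one block of the piece. Since $\log H=O(\Lambda)$, there are $O(\kappa C\Lambda)$ blocks.

To compute the polynomials in (9), it suffices to know $y(m_j),\dots,y(m_j+k-1)$ within $\delta'/(k(2H)^k)$. This adds at most $\delta'$ to the error, so (5) holds.

These values come from products of at most $H+dk$ matrices of the form (10). Repeated squaring within each piece uses $O(\kappa(d+\log(H+dk)))$ matrix multiplications. A product of $n$ such matrices has row sums at most $n+1$. Each multiplication therefore amplifies earlier rounding errors by a factor $O(H+dk)$, and polynomially many bits suffice.

### C. Error in the Value

Put $Z=2NT/\varepsilon$ and $\epsilon_0=1/(2Z^2)$. Let $\|W\|_\infty\le3T^2$. Then $|f_i(n)-\tilde f_i(n)|$ is at most $7T^2\delta$ for $n\le H$, and at most $n+6T^2$ for $n>H$. By (2), for all $i$ and $a$,

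$$
|F_i(a,W)-\tilde F_i(a,W)|\le7T^3\delta+7T^3\gamma^H+HT\gamma^H\le\epsilon_0. \tag{12}
$$

Indeed, $T\le Z/4$, $\delta\le Z^{-5}$, $\gamma^H\le e^{-H/T}$, and $H/T\ge5\ln Z$. These make each of the three terms at most $1/(8Z^2)$.

Let $\Phi$ be the function (6) with $\mathcal T$ in place of $\tilde{\mathcal T}$. We claim that

$$
\|W-W^*\|_1\le\Phi(W)-\Phi(W^*)\qquad\text{for all }W. \tag{13}
$$

Put $r=\max_i(W_i-(\mathcal TW)_i)^+$ and $W'=W-Tr\mathbf 1$. Then

$$
\mathcal TW'\ge\mathcal TW-\gamma Tr\mathbf 1\ge W-(1+\gamma T)r\mathbf 1=W'.
$$

Iterating $\mathcal T$ gives $W'\le W^*$. Hence

$$
\Phi(W)-\Phi(W^*)=\|W^*-W'\|_1+NTr\ge\|W^*-W\|_1,
$$

which proves (13).

By (12), $|\Phi-\tilde\Phi|\le2NT\epsilon_0$ on $[-3T^2,3T^2]^N$. So every $W$ in this cube satisfies

$$
\tilde\Phi(W)\le\tilde\Phi(W^*)+\epsilon_0\quad\Longrightarrow\quad\|W-W^*\|_1\le\epsilon_1:=5NT\epsilon_0. \tag{14}
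$$

This applies to $\tilde W$. Since $3T\epsilon_1=15\varepsilon^2/(8N)\le\varepsilon$, the theorem follows. ∎

## Appendix C: Proof of Lemma 2

The number $\Psi^a(n)$ depends only on the actions after $n$, and

$$
\Psi^a(n)=f(n)+\gamma(1-sa(n+1))\Psi^a(n+1).
$$

With $\varphi(x)=\min\{x,\eta x\}$, minimization gives

$$
\Psi(n)=f(n)+\gamma\varphi(\Psi(n+1))=f(n)+\gamma(1-sa^*(n+1))\Psi(n+1).
$$

The sequences $\Psi$ and $\Psi^{a^*}$ satisfy the same discounted recursion and grow at most linearly, so they coincide. The objective equals $(1-sa(1))\Psi^a(1)$. It is at least $\varphi(\Psi(1))$, with equality for $a^*$.

Iterating the recursion $d$ times gives

$$
\Psi(n)=\min_u\bigl\{f_u(n)+\gamma^d\eta^{u_1+\dots+u_{d-1}}\varphi(\Psi(n+d))\bigr\}.
$$

If $\Psi(n)>0\ge\Psi(n+d)$, then $\min_uf_u(n)\ge\Psi(n)>0$. If $\Psi(n)\le0<\Psi(n+d)$, then $\min_uf_u(n)\le\Psi(n)\le0$. This proves (7).

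At successive switches in one residue class, $a^*$ takes opposite values. The right side of (7) must therefore change between them. ∎

## Appendix D: Proof of Theorem 2

A *sign change* of a real sequence $y$ is an index $m$ with $\mathbb 1\{y(m)>0\}\ne\mathbb 1\{y(m+1)>0\}$. We use a discrete form of Rolle's theorem.

**Lemma 5.** If $\prod_{j=1}^M(E-z_j)y=0$ with all $z_j\ge0$, then $y$ has at most $M$ sign changes.

*Proof.* Put $y'=(E-z_1)y$. At a sign change $m$ of $y$, we have $y'(m)>0$ exactly when $y(m+1)>0$. This condition alternates at successive sign changes. So $y$ has at most one more sign change than $y'$. After $M$ steps we reach the zero sequence. ∎

A polynomial of degree less than $k$ is annihilated by $(E-1)^k$. If its coefficients are rational, its sign changes in $[0,H]$ can be found exactly in polynomial time. One first finds those of $(E-1)y$, and then bisects between them.

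In Subsections A–C, fix $i$ and a rational $W$, and write $f=\tilde f_i$. For $n>H$ we have $\Psi(n)=-\lambda/s$ and $a^*(n)=0$. "Polynomial" refers to the parameters of the theorem, the length of $W$, and the number of requested digits.

### A. Number of Switches

Call an interval of ages *regular* if, for every $u$, the indicator $\mathbb 1\{f_u(n)>0\}$ depends only on $n\bmod d$ on that interval. By Lemma 2, a regular interval contains at most $d$ switches of $a^*$.

The last $d-1$ ages of a block, or the whole block if it is shorter, form a regular interval because no residue repeats. On the rest of the block, each $f_u$ is a polynomial of degree less than $k=O(N\Lambda)$ on each residue class. Whenever its indicator differs at $n$ and $n+d$, cut between $n$ and $n+1$.

This divides the block into at most $d2^{d-1}k+2$ regular intervals, in polynomial time. Summing over the blocks gives the stated bound on the switches.

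### B. Location of the Switches

Assume for now that we can test whether $\Psi^a(n)>0$. We determine $a^*$ from right to left. Suppose it is known above an age $b$ that lies in the regular interval $J$. Let $a$ agree with $a^*$ above $b$, and set $a(n)=a(n+d)$ for $n\le b$. Call $n\in J$, $n\le b$, a *violation* if $a(n)\ne\mathbb 1\{\Psi^a(n)>0\}$.

If there is no violation, backward induction shows that $a=a^*$ on the rest of $J$. Otherwise, the same induction shows that $a=a^*$ above the largest violation $n^*$, and that $a^*(n^*)=1-a(n^*)$. Thus $n^*$ is a switch of $a^*$, and we continue with $b=n^*-1$.

To find $n^*$, consider one residue class of $J\cap[1,b]$. On this class $a$ is constant, and

$$
\Psi^a(n)=f_u(n)+\beta\Psi^a(n+d) \tag{15}
$$

for a fixed $u$ and a fixed $\beta\in[0,1)$. If the indicators of $\Psi^a(n)>0$ and $\Psi^a(n+d)>0$ differ, the first equals $\mathbb 1\{f_u(n)>0\}$. By regularity, the indicator of $\Psi^a$ therefore changes at most once along the class.

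Test the largest member of the class. If it is not a violation, the violations form an initial segment, whose end is found by bisection. Hence $O(d\log H)$ tests suffice for each switch and for each regular interval.

### C. Finite Precision

We first evaluate $\Psi^a(n)$ to any prescribed accuracy. Every sequence $a$ used above vanishes after $H$ and has polynomially many switches. The residue class of $n$ thus splits into polynomially many segments on which (15) holds with one $\beta$ and one rational polynomial $f_u$. A step that crosses a block boundary is a segment by itself.

On a segment, let $q$ be the polynomial solving $q(x)-\beta q(x+d)=f_u(x)$. It is found exactly from a triangular system, since $\beta<1$. Across $t$ steps of the segment,

$$
\Psi^a(x)=q(x)+\beta^t\bigl(\Psi^a(x+td)-q(x+td)\bigr).
$$

The power $\beta^t$ is approximated by repeated squaring. Errors inherited from later segments are not amplified, because $\beta^t\le1$. The evaluation takes polynomial time.

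An approximation does not decide the sign of a number near zero. To avoid this difficulty, we replace $f$ by $f-\xi$ on $\{1,\dots,H\}$, with a small $\xi\ge0$ chosen during the run.

The values $f_u(n)$ have a computable common denominator $R$ of polynomial length. Fix a rational $0<\xi_0<1/(TR)$. For $0\le\xi\le\xi_0$, no indicator $\mathbb 1\{f_u(n)>0\}$ is altered, so regular intervals stay regular. For fixed $a$ and $n\le H$, the number $\Psi^a(n)$ is affine in $\xi$ with slope in $[-T,-1]$.

Start with $\xi=0$. At the $j$th test, evaluate the tested number within $\zeta_j=\xi_0(8T)^{-j}$.

- If the result exceeds $2\zeta_j$, answer "positive." The true number exceeds $\zeta_j$.
- Otherwise, increase $\xi$ by $4\zeta_j$ and answer "nonpositive." The true number is now at most $-\zeta_j$.

Later increases of $\xi$ lower this number by at most $4T\sum_{j'>j}\zeta_{j'}<\zeta_j$. Every answer therefore remains correct, and $\xi\le\xi_0$ throughout.

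At each moment, the run is an initial part of an exact run for the current $\xi$. It ends after polynomially many tests, each using polynomially many bits. Its output is exactly optimal for $f-\xi$. It obeys the switch bound and is within $T\xi_0$ of optimal for $f$. By choosing $\xi_0$ small, we obtain $(\tilde{\mathcal T}W)_i$ and a minimizing sequence to any prescribed accuracy in polynomial time.

### D. Coupling of the Cycles

We use the following case of [22, Theorem 4.3.13]. Suppose a convex function on $\mathbb R^N$ can be evaluated at rational points to any prescribed accuracy. Given a rational cube and $\epsilon>0$, one can find in oracle-polynomial time a rational point within distance $\epsilon$ of the cube. Its function value is at most $\epsilon$ above the value at every point whose $\epsilon$-ball lies in the cube.

Apply this to $\tilde\Phi$ on $[-2T^2,2T^2]^N$ with $\epsilon=\epsilon_0$. The output $W$ satisfies the hypothesis of (14), so $\|W-W^*\|_\infty\le\epsilon_1$. In particular, $\gamma W_{i_0}$ is within $\varepsilon$ of $V^*(b_0)$.

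Now compute sequences $a_i$ that are $\epsilon_0$-optimal for $\tilde F_i(\cdot,W)$. By (12), $F_i(a_i,W)\le(\mathcal TW)_i+3\epsilon_0$. By contraction,

$$
0\le F_i(a_i,W^*)-W_i^*\le3\epsilon_0+2\epsilon_1\le3\epsilon_1 .
$$

The value vector of this policy is therefore within $3T\epsilon_1\le\varepsilon$ of $W^*$. ∎

## Appendix E: Proof of Theorem 3

Fix $i$. The MAP estimate is determined by the indicators of $p_i(n)_x-p_i(n)_y>0$ for $x>y$. On each parity class, such a difference is annihilated by the characteristic polynomial of $P^2$, whose $N$ roots lie in $[0,1]$. By Lemma 5, it has at most $N$ sign changes. Cutting at all of them gives a $2$-table with at most

$$
2N\binom N2+1=N^3-N^2+1
$$

pieces.

Take $f=f_i$ from (3) with $W=W^*$, and let $d=2$. Consider a piece, with its last age removed if it is finite. On each parity class, each of the two sequences $f_u$ is a fixed linear functional of $v(n)$. This follows from (10) and from $p_i(n)\mathbf 1=1$, which accounts for the constant term in (3).

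By (11) and Lemma 1(b), this sequence satisfies a recurrence of order $2N$ with roots in $[0,1]$. Each $f_u$ thus has at most $2N$ sign changes on the class, and $\min_uf_u$ has at most $4N$.

By Lemma 2, the piece contains at most $2(4N+1)+1=8N+3$ switches, including the removed age. For $N\ge2$, the total is at most

$$
(8N+3)(N^3-N^2+1)\le8N^4 .
$$

The resulting sequences minimize $F_i(\cdot,W^*)$, so they form an optimal policy. ∎

## Appendix F: Proof of Theorem 4

**(a)** Apply Lemma 4 to the coordinates of $p_i(1+r+\ell m)$, $0\le r<\ell$, using the characteristic polynomial of $P^\ell$. As in Appendix B, we compute approximations $\bar p_i$ with

$$
\|\bar p_i(n)-p_i(n)\|_1\le\tau\qquad(n\le H).
$$

They have $O(C\Lambda)$ blocks and degree less than $k=O(N\Lambda+\log(1/\tau))$.

Select the largest entry of $\bar p_i(n)$, with ties resolved toward the smallest index. The displayed bound makes this a $\tau$-MAP estimator. In each block, cut at the sign changes of all pairwise differences on all residue classes modulo $\ell$. By Lemma 5 there are at most $\ell k\binom N2$ cuts, and they can be found in polynomial time. This gives the table.

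**(b)** Run this construction for $\tau=1/2,1/4,1/16,\dots$, squaring $\tau$ each time. Stop when, for all $i$ and $n\le H$, the selected entry of $\bar p_i(n)$ exceeds every other entry by more than $\tau$. This is again a sign test on rational polynomials.

When the test passes, the selected state is the unique maximizer of $p_i(n)$. It passes whenever $2\tau<\mu$, so the final tolerance is at least $\mu^2/4$. ∎

## Appendix G: Proof of Lemma 3

Put $A=(1-\sigma)P$. For the perturbed source,

$$
p_i(n)=e_iA^n+\sigma\rho\sum_{m<n}A^m .
$$

Fix $x\ne y$ and $n\ge1$. Let $w=(e_x-e_y)^\top$ and $b=\sum_{m<n}A^mw$. Then $p_i(n)w$ is a constant plus $\sigma\rho b$.

Write $\operatorname{sp}(b)=\max_jb_j-\min_jb_j$. Since $(I-A)b=w-A^nw$,

$$
2\operatorname{sp}(b)\ge\operatorname{sp}(w-A^nw)\ge2-2(1-\sigma)^n\ge2\sigma .
$$

Number the coordinates so that $b_1-b_2=\operatorname{sp}(b)$. Given $\rho_3,\dots,\rho_N$, the variable $\rho_1$ is uniform on $[0,R]$, where $R=\rho_1+\rho_2$. For $N>2$, $R$ has the $\mathrm{Beta}(2,N-2)$ law, and for $N=2$ it equals $1$. In both cases $\mathbb E[1/R]=N-1$.

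Hence $p_i(n)w$ has density at most $(N-1)/\sigma^2$. It lies in $[-t,t]$ with probability at most $2t(N-1)/\sigma^2$. A union bound over the $NH\binom N2$ choices of $i$, $n$, and $\{x,y\}$ completes the proof. ∎

## Appendix H: Proof of Theorem 5

### A. Encoding of a Formula

Take a 3-CNF formula with $m\ge1$ nonempty clauses. Assign to its variables the smallest distinct primes $q_1,q_2,\dots$ above $m+1$. These are polynomially bounded. An integer $n$ encodes the assignment in which variable $j$ is true exactly when $q_j\mid n$. Put $\Pi=(m+1)\prod_jq_j$.

Call $n$ *marked* for clause $c\in\{1,\dots,m\}$ if either

- $n\equiv c\pmod{m+1}$, or
- $n\equiv0\pmod{m+1}$ and the assignment of $n$ falsifies $c$.

This depends only on $n$ modulo $r_c$, where $r_c$ is $m+1$ times the product of the primes in $c$.

Call $n$ *free* if it is marked for no clause. By the Chinese remainder theorem, free integers exist exactly when the formula is satisfiable. In that case, every $\Pi$ consecutive integers include one.

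### B. The Source for Part (a)

The states are an initial state $o$, an absorbing state $z$, and disjoint classes $K_c=\mathbb Z_{r_c}\times\{0,1\}$. We also regard $\{z\}$ as a class. The number $N_0$ of states is polynomial in the size of the formula and is at least $6m^2$.

Define a distribution $\nu_c(n)$ on $K_c$ as follows. If $n$ is marked for $c$, it has mass $1$ at $(n,0)$. Otherwise, it has masses $2/3$ and $1/3$ at $(n,0)$ and $(n,1)$. Put $w_0=3m/S$ and $w_c=(3m+c)/S$, where $S\le7m^2$ makes these weights sum to one.

Let $A$ be the transition matrix in which both states $(n,\cdot)\in K_c$ have row $\nu_c(n+1)$, and $o$ has row $w_0e_z+\sum_cw_c\nu_c(1)$. Then

$$
e_oA^n=w_0e_z+\sum_cw_c\nu_c(n)\qquad(n\ge1).
$$

We have $\tfrac23w_c\le w_0-1/(3S)$. So the MAP estimate $\hat x_o(n)$ is $z$ if $n$ is free. Otherwise it is $(n,0)\in K_c$, where $c$ is the largest clause for which $n$ is marked.

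From $o$, the margin is at least $1/(3S)\ge1/(4N_0)$. From every other state it is at least $1/3$. For part (a), take $P=A$ and $i_0=o$.

### C. The Source for Part (b)

Let $B$ be the stochastic matrix whose row $o$ is uniform on all $N_0$ states and whose other rows are uniform on their own classes. Put

$$
\alpha=\frac1{2N_0},\qquad U_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\qquad P=B\otimes U_++\alpha A\otimes U_- .
$$

Its $N=2N_0$ states are pairs $(x,\pm)$, and the class of a pair is that of $x$. We have $B_{xy}\ge1/N_0$ whenever $A_{xy}>0$ or $x=y$. Hence $P$ is stochastic and $\theta\ge1/N$. Since $U_+$ and $U_-$ are complementary projections,

$$
P^n=B^n\otimes U_++\alpha^nA^n\otimes U_- . \tag{16}
$$

For $n\ge1$, the row $e_oB^n$ equals $N_0^{-n}$ at $o$ and has one common value, at least $1/N_0$, elsewhere. Starting from $i_0=(o,+)$, the MAP estimate is therefore $(\hat x_o(n),+)$.

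### D. The Gap

For either source, take

$$
T=2^{2N+6}N_0^2\Pi,\qquad\gamma=1-1/T,\qquad\lambda=T^2 .
$$

These numbers have polynomial binary length.

Suppose the formula is satisfiable, and let the monitor idle forever. In every window of $\Pi$ consecutive ages, the estimate visits every class. For the first source, the estimate is correct whenever it lies in the class of the source. For the second source, condition on the trajectory before the window. Choose an age in the window at which the estimate lies in the current class, or any age if the source is still at $(o,\pm)$. By (16), the estimate is correct at that age with probability at least $(1/N_0-\alpha)/2=1/(4N_0)$.

In both cases, $\mathbb P(\Delta_n\ge j\Pi)\le(1-1/(4N_0))^j$. Hence $g_{i_0}(n)\le4N_0\Pi$, and

$$
V^*(b_0)\le4N_0\Pi T. \tag{17}
$$

Suppose the formula is unsatisfiable. Then the estimate from $i_0$ never enters the class $\{z\}$. Either source enters that class at time $1$ with probability at least $1/N_0$, so $g_{i_0}(n)\ge n/N_0$.

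Note that $\gamma^T\ge1/4$. A deterministic policy that makes its first request by age $T$ pays at least $\lambda/4$. Any other policy pays at least $\frac14\sum_{n\le T}n/N_0$. Thus

$$
V^*(b_0)\ge\frac{T^2}{8N_0}. \tag{18}
$$

The bound (18) is $2\cdot4^N$ times the bound (17), and the two differ by more than $2$. An approximation within a factor $2^N$, or within additive error $1$, therefore decides satisfiability. ∎
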